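# Limit theory of the functional boxplot for Gaussian fields over multidimensional supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the functional boxplot estimates when the data are ranked by an integrated depth, such as the Modified Band Depth or the Voronoi Depth. The data are $n$ independent centred Gaussian fields of Matérn type, measured without noise on tessellations of vanishing mesh. For complete data, the half-width of the box at a location $s$ is asymptotic to $\rho(s)\sqrt{2\log n}$. Here $\rho(s)^2$ is the largest kriging variance at $s$ given a set that fills a fraction $\theta$ of the support, and $\theta$ is the median of the normalized depth. An explicit exponent $\kappa$ governs the false outliers: their number is $n^{1-\kappa+o(1)}$ if $\kappa<1$, and is zero with high probability if $\kappa>1$. Corresponding limits hold for data missing completely at random, either in finitely many non-degenerate patterns or, for rough fields, in cloud-like patterns. For the completely observed Whittle field on the sphere, we prove that the extremal set is the complement of a cap. On a non-convex support, we show that the box can be arbitrarily wider in a bay than in the main basin, in units of the pointwise standard deviation. Finally, for rough fields, the simplicial depth, fine tessellations and a power law for small observed fragments, the volume on which the boxplot median is observed tends to zero at an exact polynomial rate.

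**Keywords:** functional boxplot, integrated depth, isoperimetric inequality, kriging variance, partially observed functional data, Voronoi Depth.

## 1 Introduction

This work gives the large-sample behaviour of the three components of the functional boxplot, namely the box, the fences and the median, for Gaussian fields that may be only partially observed. The boxplot of Sun and Genton [2011] is a standard summary of a functional sample. Its box is the pointwise range of the deepest half of the data, and a curve is declared an outlier if it exceeds the box somewhere by more than 1.5 box widths. The ranking is usually an integrated depth [Fraiman and Muniz, 2001], most often the Modified Band Depth [López-Pintado and Romo, 2009].

Genton et al. [2014] adapted the construction to images. Cavazzutti et al. [2027], building on Elías et al. [2023], introduced the Voronoi Depth, which makes the boxplot available for incomplete fields on curved and non-convex supports. They use it for temperatures over the globe and over Lake Victoria, reading the edges of the box as quartile surfaces.

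It has remained unclear what these objects estimate. Narisetty and Nair [2016] proposed a different depth in order to obtain central regions with the intended coverage. The closest earlier result is due to Nagy et al. [2024]. They prove that the population band of an integrated depth is the whole function space, and they point out that this leaves the target of the sample box unknown. Their simulations show a width that grows with $n$ and depends on the smoothness of the curves. The fence factor has been tuned by simulation [Sun and Genton, 2012] and by quantile calibration [arXiv:2612.20984]. To our knowledge, no growth rate, limit shape or false-outlier rate has been proved, even for complete curves on an interval.

We obtain these for centred Gaussian fields whose Cameron–Martin space is a Sobolev space, under noise-free measurement and shrinking cells. The mechanism is the following. A field of size $\sqrt{2\log n}$ can belong to the deepest half only if it stays bounded on about a fraction $\theta$ of its observed region, where $\theta$ is the median depth. The largest value that such a field can take at $s$ is then set by a kriging variance. Our results are as follows.

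1. The rescaled deepest half converges to an explicit compact set of functions (Theorem 1), which gives the limit of the box (Theorem 2). This covers complete data, finitely many non-degenerate missingness patterns and, for smoothness $\nu<1$, cloud-like missingness.
2. In the same settings, the number of false outliers has a phase transition at an explicit fence factor (Theorem 3). A factor tuned to a fixed probability of no false outliers converges to this critical value.
3. Suppose that $\nu<1$, the depth is simplicial, the tessellation is fine, and fragments of size $r$ have probability of order $r^\gamma$ with $\gamma>\nu$. Then the median is observed on a volume of exact order $n^{-d/(\gamma+\nu)}$, where $d$ is the dimension (Theorem 4). This can happen when 99% of the units are complete.
4. For the completely observed Whittle field on the sphere, we solve the extremal problem that defines the box (Theorem 5). We also show that a narrow strait can distort the box by an arbitrarily large factor (Proposition 1).

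Theorem 1 is a depth-trimmed counterpart of the theorem of Goodman [1988], according to which a whole Gaussian sample, divided by $\sqrt{2\log n}$, fills the Cameron–Martin unit ball. It rests on the same classical Gaussian inequalities. Theorem 4 uses the conditioning argument for small-ball probabilities of Monrad and Rootzén [1995], and Theorem 5 uses the level-set method of Talenti [1976].

Section 2 fixes the model. Section 3 finds the limit shape, and Section 4 treats the box, the fences and the median. Sections 5 and 6 deal with the sphere and with a non-convex support. Section 7 discusses limitations.

## 2 Framework and definitions

The support $S$ is either the closure of a bounded connected Lipschitz domain in $\mathbb R^d$, or a compact connected smooth Riemannian manifold of dimension $d$ without boundary. We write $\lambda$ for its volume normalized to one, $|s-t|$ for the distance, and $B(s,r)$ for open balls in $S$. Let $\Phi$ be the standard normal distribution function and put
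$$b_n=\sqrt{2\log n}.$$
"With high probability" means with probability tending to one. The positive constants $c$ and $C$ may change from line to line.

### 2.1 *Gaussian fields on multidimensional supports*

Let $X$ be a centred continuous Gaussian field on $S$ with variance $\sigma^2(s)$. Let $\mathcal H$ be its Cameron–Martin space, that is, the reproducing kernel Hilbert space of its covariance, and let $\mathcal B$ be the closed unit ball of $\mathcal H$. We assume:

**G:** For some $\nu>0$, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(S)$, with an equivalent norm.

Stationarity is not required. Condition G holds for Matérn covariances of smoothness $\nu$ on domains and on embedded manifolds [Wendland, 2005; Fuselier and Wright, 2012]. In particular it holds for the baseline model of Cavazzutti et al. [2027], which has $\nu=0.45$. It implies that $\min_S\sigma>0$ and that $\mathcal H$ is dense in $\mathcal C(S)$.

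We use the following classical facts [see van der Vaart and van Zanten, 2008]. The ball $\mathcal B$ is compact in $\mathcal C(S)$. Borell's inequality gives a constant $M$ such that
$$\Pr\big(\|X-uh\|_\infty\le M\text{ for some }h\in\mathcal B\big)\ge\Phi(u),\qquad u\ge0. \tag{1}$$
The Cameron–Martin formula gives
$$\Pr(\|X-h\|_\infty<\eta)\ge e^{-\|h\|_{\mathcal H}^2/2}\Pr(\|X\|_\infty<\eta)>0,\qquad h\in\mathcal H,\ \eta>0. \tag{2}$$
For a closed set $A$, orthogonal projection in $\mathcal H$ identifies the kriging variance:
$$\operatorname{Var}\big(X(s)\mid X|_A\big)^{1/2}=\max\{h(s):h\in\mathcal B,\ h=0\text{ on }A\}. \tag{3}$$

A smooth bump of height one and radius $r$ has norm at most $Cr^{-\nu}$. Hence (3) yields
$$\operatorname{Var}\big(X(s)\mid X|_{S\setminus B(s,r)}\big)\ge c\,r^{2\nu},\qquad 0<r\le1. \tag{4}$$
Finally, let $\omega(\delta)^2=\sup_{|s-t|\le\delta}\mathrm E(X(s)-X(t))^2$. Then $\omega(\delta)\to0$ as $\delta\to0$. If $\nu<1$, the Sobolev embedding gives $\omega(\delta)\le C\delta^\nu$.

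### 2.2 *Voronoi Depth and its boxplot*

Let $O\subset S$ be a random compact set, called the mask, with $\lambda(O)>0$ almost surely. Put $Q(s)=\Pr(s\in O)$ and assume $\inf_SQ>0$. The units $(X_i,O_i)$, $i=1,\dots,n$, are independent copies of $(X,O)$, with $O$ independent of $X$. Complete observation is the case $O=S$.

Let $\mathcal V=\mathcal V_n$ be a deterministic partition of $S$ into $K_n$ Borel cells of positive volume and diameter at most $\delta_n$, for example a Voronoi tessellation. We assume:

**V1:** $\delta_n\to0$ and $\log K_n=o(n)$.

**V2:** Unit $i$ is measured without error on a finite set $\Lambda_i\subset O_i$ that has a point in every cell meeting $O_i$. For each $n$, the pairs $(O_i,\Lambda_i)$ are i.i.d. and independent of the fields.

Conditions G, V1 and V2 are in force throughout.

For a mask $o$, let $o_{\mathcal V}$ be the union of the cells that meet $o$. For $s\in O_{i,\mathcal V}$, let $X_{i,\mathcal V}(s)$ be the average of the measurements of unit $i$ in the cell of $s$. Let $Q_n(s)$ be the fraction of units that observe this cell, and let $F_{n,s}$ be the empirical distribution function of their averages.

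Fix a continuous $\phi:[0,1]\to[0,1]$ that is positive on $(0,1]$. Let $m_o$ be the probability measure on $o$ with density proportional to $\phi(Q)$. Let $m_{n,o}$ be the probability measure on $o_{\mathcal V}$ with density proportional to $\phi(Q_n)$.

The univariate depth is described by a continuous $\psi:[0,1]\to[0,1]$ with $\psi(0)=\psi(1)=0$, $\psi(1/2)=1$, and $0<\psi<1$ elsewhere. Normalized to have maximum one, the simplicial depth has $\psi(p)=4p(1-p)$ and the halfspace depth has $\psi(p)=2\min(p,1-p)$. The Partially Observed Voronoi Depth of unit $i$ [Cavazzutti et al., 2027] and its population counterpart are
$$T_{n,i}=\int\psi\big(F_{n,s}(X_{i,\mathcal V}(s))\big)\,m_{n,O_i}(\mathrm ds),\qquad T(x,o)=\int\psi\Big(\Phi\Big(\frac{x(s)}{\sigma(s)}\Big)\Big)\,m_o(\mathrm ds).$$
The usual finite-sample conventions for the univariate depth change the $T_{n,i}$ by $O_P(1/n)$, uniformly in $i$, which affects none of our arguments. For complete data on a common grid, with equal cells, one point per cell and the simplicial $\psi$, we recover the Modified Band Depth.

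**Definition 1 (Functional boxplot).** The $\lceil n/2\rceil$ deepest units are called *central*, with ties broken arbitrarily, and $\theta_n$ is the smallest depth among them. The *median* is a deepest unit $i^*$. The *box* at $s$ is $[L_n(s),U_n(s)]$, the range of $X_{i,\mathcal V}(s)$ over the central units that observe the cell of $s$. For a factor $\tau\ge0$, the *fences* are
$$L_n-\tau(U_n-L_n)\qquad\text{and}\qquad U_n+\tau(U_n-L_n).$$
We let $N_n(\tau)$ be the number of units that lie strictly outside the fences in at least one of their observed cells. The usual factor is $\tau=1.5$.

## 3 Limit shape of the central sample

### 3.1 *The depth threshold*

We first show that the threshold $\theta_n$ converges. Let $o^\delta$ denote the closed $\delta$-neighbourhood of $o$ in $S$.

**Lemma 1.** *The following statements hold.*

1. $\sup_{s,u}|F_{n,s}(u)-\Phi(u/\sigma(s))|=O_P\big(\omega(\delta_n)+\sqrt{\log(2K_n)/n}\big)$.
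2. *With high probability, $\phi(Q_n)$ lies between two positive constants. Moreover, there are random variables $e_n=o_P(1)$ such that, for all compact $o$ with $\lambda(o)>0$,*
$$\|m_{n,o}-m_o\|_{TV}\le C\,\frac{\lambda(o^{\delta_n}\setminus o)+e_n}{\lambda(o)}.$$
3. *The variable $T(X,O)$ has a unique median $\theta\in(0,1)$, and $\theta_n\to\theta$ in probability. For the simplicial depth, $5/12\le\theta\le11/12$.*

**Proof:** By Hoeffding's inequality and a union bound over the cells, $\sup_s|Q_n(s)-\mathrm EQ_n(s)|\to0$ in probability. Since $O$ is closed,
$$Q(s)\le\mathrm EQ_n(s)\le\Pr(s\in O^{\delta_n})\to Q(s).$$
Thus $Q_n\ge\frac12\inf Q$ everywhere with high probability, and $e_n:=\|\phi(Q_n)-\phi(Q)\|_{L^1(\lambda)}\to0$ in probability. Since $o\subset o_{\mathcal V}\subset o^{\delta_n}$, part 2 follows.

Given the measurement locations, $X_{i,\mathcal V}(s)$ is centred normal with standard deviation within $\omega(\delta_n)$ of $\sigma(s)$. Given only which units observe the cell of $s$, their averages are therefore i.i.d. with a distribution function within $C\omega(\delta_n)$ of $\Phi(\cdot/\sigma(s))$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give part 1.

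For each $o$, the map $T(\cdot,o)$ is continuous on $\mathcal C(S)$ and takes every value in $(0,1]$. By (2), the law of $X$ has full support. Hence $T(X,O)$ has support $[0,1]$, and its median is unique. It lies in $(0,1)$ because $0<T(X,O)<1$ almost surely.

Parts 1 and 2 and the continuity of $X_1$ give $\mathrm E|T_{n,1}-T(X_1,O_1)|\to0$. By exchangeability, the empirical law of the $T_{n,i}$ converges weakly, in probability, to the law of $T(X,O)$. Therefore $\theta_n\to\theta$.

For the last assertion, draw $s$ from $m_O$, independently of $X$ given $O$. Then $W=\Phi(X(s)/\sigma(s))$ is uniform, and $T(X,O)=\mathrm E[4W(1-W)\mid X,O]$. The mean of $4W(1-W)$ conditional on any event of probability at least $1/2$ lies in $[5/12,11/12]$. Apply this to $\{T\ge\theta\}$ and to $\{T\le\theta\}$. □

We consider two kinds of missingness.

**M1 (finitely many patterns):** $O$ takes finitely many values, each with positive probability. Each value $o$ has a boundary of volume zero, and no union of connected components of its interior has $m_o$-measure exactly $\theta$.

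**M2 (clouds over a rough field):** $\nu<1$, and for all $s,t\in S$ and $\varepsilon>0$ there is positive probability that $O$ contains a neighbourhood of $s$ in $S$ and satisfies $\lambda(O\setminus B(t,\varepsilon))<\varepsilon\lambda(O)$.

The last requirement in M1 is automatic for masks with connected interior. In particular, M1 includes complete observation.

For an example of M2, remove from $S$ a Poisson number of open balls, with uniform centres and radii uniform on $(0,r_0)$, and condition on $\lambda(O)>0$. The set $S\setminus(B(t,\varepsilon)\cup B(s,2\eta))$ can be covered by finitely many small balls that stay away from $B(t,\varepsilon/2)\cup B(s,\eta)$. Such a configuration is stable under small perturbations, so it has positive probability. For small $\eta$ it produces the event in M2. The mean number of clouds may be arbitrarily small.

### 3.2 *The limit shape*

The candidate limit sets are
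$$\mathcal K_o=\{h\in\mathcal B:\ m_o(h=0)\ge\theta\},\qquad \mathcal K_*=\{h\in\mathcal B:\ h(t)=0\text{ for some }t\in S\}.$$
Zero sets can have empty interior, while the depth is computed from whole cells. The next lemma bridges this gap. It is an elementary relative of spectral synthesis in Sobolev spaces [Adams and Hedberg, 1996].

**Lemma 2.** *Let $h\in\mathcal H$.*

1. *Under M1, if $m_o(h=0)\ge\theta$, then $h$ is a limit in $\mathcal H$ of functions that each vanish on an open set $G$ with $m_o(G)>\theta$.*
2. *If $\nu<1$ and $h(t)=0$, then $h$ is a limit in $\mathcal H$ of functions that each vanish on a neighbourhood of $t$.*

**Proof:** Write $\alpha=\nu+d/2=p+\beta$, with $p$ an integer and $0\le\beta<1$. We work in local coordinates. For a cube $J$, put
$$[h]_J^2=\int_J|\nabla^ph|^2\quad(\beta=0),\qquad [h]_J^2=\iint_{J\times J}\frac{|\nabla^ph(x)-\nabla^ph(y)|^2}{|x-y|^{d+2\beta}}\,\mathrm dx\,\mathrm dy\quad(\beta>0).$$
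Fix $\varepsilon<1/2$ and a smooth function supported inside the unit cube that equals one on an open subcube of volume $1-\varepsilon$. Let $\chi_J$ be its rescaling to $J$. If $J$ has side at most one and $h$ vanishes on at least half of $J$, then
$$\|\chi_Jh\|_{H^\alpha}\le C_\varepsilon[h]_J. \tag{5}$$
By scaling, it suffices to prove $\|h\|_{H^\alpha(J)}\le C[h]_J$ on the unit cube. If this failed, Rellich's theorem would give a sequence of such functions, of norm one, converging in $H^\alpha(J)$ to a polynomial. The convergence would be uniform, so this nonzero polynomial would vanish on at least half of the cube. This is impossible, and (5) follows.

Let $A=\{h=0\}$. We first reduce part 1 to the case $m_o(A)>\theta$. If $m_o(A)=\theta$, then by M1 there is a component of the interior of $o$ in which $A$ has neither zero nor full measure. By connectedness, the same is true of some coordinate ball in that component.

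Slide a small cube from a density point of $A$ in this ball to a density point of its complement. We obtain arbitrarily small cubes $J\subset o$ exactly half covered by $A$. By (5), $h-\chi_Jh\to h$ as the side tends to zero. The zero set of $h-\chi_Jh$ contains $A$ and has strictly larger $m_o$-measure. This completes the reduction.

Suppose now that $m_o(A)>\theta$. Cover all but volume $\varepsilon$ of $S$ by finitely many coordinate cubes with disjoint interiors. Subdivide them dyadically, and call a subcube good if $A$ covers at least half of it. By Lebesgue's differentiation theorem, the union of the good cubes converges in measure to the covered part of $A$.

Moreover, $\sum_{J\text{ good}}[h]_J^2\to0$. For $\beta=0$, this holds because $\nabla^ph=0$ almost everywhere on $A$. For $\beta>0$, it holds because the union of the sets $J\times J$ shrinks to the diagonal.

The functions $\chi_Jh$ have disjoint supports, so at most two of them contribute at any pair $(x,y)$. Hence, by (5),
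$$\Big\|\sum_{J\text{ good}}\chi_Jh\Big\|_{H^\alpha}^2\le C\sum_{J\text{ good}}\|\chi_Jh\|_{H^\alpha}^2\longrightarrow0.$$
The function $h-\sum_{J\text{ good}}\chi_Jh$ vanishes on an open set that covers $A$ up to volume $C\varepsilon+o(1)$. Taking $\varepsilon$ small proves part 1.

For part 2, approximate $h$ by a smooth function and subtract its value at $t$. We may thus assume that $h$ is smooth. If $\chi$ is a smooth cutoff equal to one near the origin, scaling gives $\|\chi((\cdot-t)/r)h\|_{H^\alpha}\le Cr^{1-\nu}$, which tends to zero with $r$. □

The next lemma produces central units close to a prescribed large function.

**Lemma 3.** *Let $\|h\|_{\mathcal H}<1$, and suppose that $h$ vanishes on an open set $G$. Let $\mathcal E$ be a set of masks of positive probability, with $m_o(G)>\theta$ for all $o\in\mathcal E$. Then, for every $\eta>0$, with high probability some central unit satisfies $O_i\in\mathcal E$ and $\|X_i-b_nh\|_\infty<\eta$.*

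**Proof:** Exhaust $G$ by compact sets and apply Egorov's theorem. After shrinking $\mathcal E$, while keeping its probability positive, we have a compact $G_0\subset G$ and $\varepsilon>0$ such that, on $\mathcal E$,
$$m_o(G_0)\ge\theta+2\varepsilon,\qquad\lambda(o)\ge\varepsilon,\qquad\lambda(o^\delta\setminus o)\to0\ \text{ uniformly as }\delta\to0.$$
By Lemma 1, with high probability $m_{n,o}(G_0)\ge\theta+\varepsilon$ for all $o\in\mathcal E$.

By (2), each unit satisfies $O_i\in\mathcal E$ and $\|X_i-b_nh\|_\infty<\eta$ with probability at least $cn^{-\|h\|_{\mathcal H}^2}$. Since $\|h\|_{\mathcal H}<1$, such a unit exists with high probability.

For large $n$, every cell meeting $G_0$ lies in $G$, so $|X_{i,\mathcal V}|<\eta$ on $G_0\cap O_{i,\mathcal V}$. We may take $\eta$ as small as we wish. Lemma 1 then gives $T_{n,i}\ge\theta+\varepsilon/2>\theta_n$ with high probability, so the unit is central. □

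**Theorem 1 (Limit shape).** *The following limits hold in probability, in the Hausdorff distance between subsets of $\mathcal C(S)$.*

1. *Under M1, $\{X_i/b_n:\ i\text{ central},\ O_i=o\}\to\mathcal K_o$ for each value $o$ of the mask.*
2. *Under M2, $\{X_i/b_n:\ i\text{ central}\}\to\mathcal K_*$.*

**Proof:** *Every central unit is close to the limit set.* Since $n(1-\Phi(b_n))\to0$, inequality (1) shows that, with high probability, there are $h_1,\dots,h_n\in\mathcal B$ with $\|X_i-b_nh_i\|_\infty\le M$ for all $i$. The set $\mathcal B$ is equicontinuous, so on this event
$$\max_i\ \sup_{s\in O_{i,\mathcal V}}|X_{i,\mathcal V}(s)/b_n-h_i(s)|\longrightarrow0. \tag{6}$$

Fix $\varepsilon>0$. Wherever $|h_i|>\varepsilon$, we eventually have $|X_{i,\mathcal V}|\ge\varepsilon b_n/2$. By Lemma 1 and $\psi(0)=\psi(1)=0$, the integrand of $T_{n,i}$ is then $o_P(1)$, uniformly in $i$ and $s$. Consequently, uniformly over central units,
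$$\theta-o_P(1)\le T_{n,i}\le m_{n,O_i}(|h_i|\le\varepsilon)+o_P(1).$$

Under M1, it follows that with high probability every central unit with mask $o$ has
$$h_i\in\{h\in\mathcal B:\ m_o(|h|\le\varepsilon)\ge\theta-\varepsilon\}.$$
Under M2, every central unit has $h_i\in\{h\in\mathcal B:\min_S|h|\le\varepsilon\}$. These sets are compact, and as $\varepsilon\downarrow0$ they decrease to $\mathcal K_o$ and $\mathcal K_*$, respectively. They therefore converge to these sets in the Hausdorff distance.

*Every point of the limit set is close to a central unit.* Let $h$ belong to the limit set. By Lemma 2, followed by multiplication by a constant slightly below one, $h$ is approximated in $\mathcal H$ by functions of norm less than one that vanish on an open set $G$.

Under M1 we have $m_o(G)>\theta$, and Lemma 3 applies with $\mathcal E=\{o\}$. Under M2, the set $G$ contains a ball $B(t,\varepsilon)$. The masks described in M2 satisfy $m_o(G)\ge1-C\varepsilon>\theta$ for small $\varepsilon$, and Lemma 3 applies again. Since the limit set is compact, it suffices to apply this to the points of a finite net. □

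## 4 Asymptotic properties of the boxplot

### 4.1 *The box*

Under M1, define
$$\rho(s)^2=\max\big\{\operatorname{Var}(X(s)\mid X|_A):\ A\text{ closed},\ m_o(A)\ge\theta\text{ for some mask }o\ni s\big\}. \tag{7}$$
For complete data the constraint is simply $\lambda(A)\ge\theta$. Under M2, define
$$\rho(s)^2=\max_{t\in S}\operatorname{Var}(X(s)\mid X(t))=\sigma(s)^2\Big\{1-\min_{t\in S}\operatorname{Corr}(X(s),X(t))^2\Big\}. \tag{8}$$
By (3), $\rho(s)$ is the maximum of $h(s)$ over the compact set $\bigcup_{o\ni s}\mathcal K_o$ in the first case, and over $\mathcal K_*$ in the second. Clearly $\rho\le\sigma$, and (4) gives $\inf_S\rho>0$.

**Theorem 2 (The box).** *Assume M1 or M2. For every $s\in S$,*
$$\frac{U_n(s)}{\sqrt{2\log n}}\to\rho(s),\qquad\frac{L_n(s)}{\sqrt{2\log n}}\to-\rho(s)\qquad\text{in probability.}$$
*Moreover, for every $\varepsilon>0$, with high probability the box is defined in every cell and*
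$$\min\{U_n(s),-L_n(s)\}\ge(\rho(s)-\varepsilon)\,b_n\qquad\text{for all }s\in S. \tag{9}$$

**Proof:** Fix $s$. Under M1, for large $n$ the cell of $s$ meets only masks that contain $s$. In both cases, Theorem 1 and (6) then give $\max\{U_n(s),-L_n(s)\}\le(\rho(s)+o_P(1))b_n$. It remains to prove (9).

Under M1, each $h\in\mathcal K_o$ is uniformly close to $X_i/b_n$ for a central unit with mask $o$, simultaneously for all $h$ and $o$. This unit observes every cell that meets $o$. Since $\mathcal K_o=-\mathcal K_o$, (9) follows from (6).

Under M2, fix $s$. Lemma 2 gives $h$ with $\|h\|_{\mathcal H}<1$ and $h(s)>\rho(s)-\varepsilon/2$, vanishing on a nonempty open set $G$. By M2, for some $r>0$ the masks that contain $B(s,r)$ and satisfy $m_o(G)>\theta$ have positive probability.

The function $\rho$ in (8) is continuous, so we may reduce $r$ until $h>\rho-\varepsilon/2$ on $B(s,r)$. Lemma 3, applied to $h$ and to $-h$, gives (9) on this ball. Finitely many such balls cover $S$. □

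Thus the edges of the box do not estimate pointwise quartiles. After rescaling, they estimate a worst-case prediction error. Formula (8) involves neither $\psi$, nor $\phi$, nor the frequency of clouds.

### 4.2 *The fences*

All units have the same law, so every flagged unit is a false outlier. Put
$$\kappa(\tau)=(1+2\tau)^2\inf_{s\in S}\frac{\rho(s)^2}{\sigma(s)^2},\qquad\tau^*=\frac12\Big(\sup_{s\in S}\frac{\sigma(s)}{\rho(s)}-1\Big),$$
so that $\kappa(\tau^*)=1$.

**Theorem 3 (False outliers).** *Assume M1 or M2, and fix $\tau\ge0$. Then*
$$\frac{\log(1+N_n(\tau))}{\log n}\to\max\{1-\kappa(\tau),0\}\qquad\text{in probability.}$$
*If $\tau>\tau^*$, then $\Pr(N_n(\tau)=0)\to1$. If deterministic factors $\tau_n\ge0$ keep $\Pr(N_n(\tau_n)=0)$ bounded away from $0$ and $1$, then $\tau_n\to\tau^*$.*

**Proof:** Write $\kappa=\kappa(\tau)$ and let $0<\varepsilon<\sqrt\kappa$. The upper fence equals $(1+\tau)U_n-\tau L_n$. By (9), with high probability it is at least $(\sqrt\kappa-\varepsilon)b_n\sigma(s)$ for all $s$, and the symmetric bound holds for the lower fence.

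The fences are constant on cells. If a cell average lies outside them, so does one of the averaged values. Every flagged unit therefore satisfies $\sup_S|X_i|/\sigma>(\sqrt\kappa-\varepsilon)b_n$. Since $|h|\le\sigma$ for $h\in\mathcal B$, inequality (1) bounds the probability of this event by $n^{-(\sqrt\kappa-\varepsilon)^2+o(1)}$. Markov's inequality gives the upper bound on $N_n(\tau)$ and the assertion for $\tau>\tau^*$.

Now let $\kappa<1$, and take $\varepsilon$ with $\sqrt\kappa+\varepsilon<1$. Choose $s$ such that $(1+2\tau)\rho(s)<(\sqrt\kappa+\varepsilon)\sigma(s)$. By Theorem 2, with high probability every unit with
$$s\in O_i\qquad\text{and}\qquad X_{i,\mathcal V}(s)>(\sqrt\kappa+\varepsilon)\sigma(s)b_n$$
is flagged. Given its locations, $X_{i,\mathcal V}(s)$ is centred normal with standard deviation within $\omega(\delta_n)$ of $\sigma(s)$. The number of these units is therefore binomial with mean $n^{1-(\sqrt\kappa+\varepsilon)^2+o(1)}$, which diverges. Chebyshev's inequality gives the lower bound.

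The last assertion follows because $N_n(\tau)$ is non-increasing in $\tau$. □

The last assertion gives the limit of a factor chosen, as in Sun and Genton [2012], to produce a prescribed probability of no outliers under the model. The case $\tau=0$ shows that the "50%" box entirely contains all but a polynomially small fraction of the sample.

**Example 1 (Exponential covariance).** Let $S=[0,1]$, with complete data, the simplicial depth and covariance $e^{-a|s-t|}$. Put $\ell=1-\theta\in[1/12,7/12]$. By the Markov property, the variance in (7) depends only on the gap of $A$ that contains $s$, and this gap has length at most $\ell$.

If $A$ has nearest points at distances $x$ and $y$ on the two sides of $s$, the variance is $2/(\coth ax+\coth ay)$. Its largest value is $\tanh(a\ell/2)$, attained at $x=y=\ell/2$. If $A$ lies on one side only, at distance $x$, the variance is $1-e^{-2ax}$.

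Within $\ell/2$ of an endpoint, a one-sided gap gives at least $1-e^{-a\ell}\ge\tanh(a\ell/2)$. At $s=1/2$, a one-sided gap has $x\le\ell-1/2\le\ell/4$ and gives at most $1-e^{-a\ell/2}\le\tanh(a\ell/2)$. Hence $\inf\rho^2=\rho(1/2)^2=\tanh(a\ell/2)$, and the standard boxplot has
$$\kappa(1.5)=16\tanh\big(a(1-\theta)/2\big).$$
The number of false outliers thus diverges polynomially for $a\le0.2$, and is zero with high probability for $a\ge1.6$. Under M2, however rare the clouds, $\rho(1/2)^2$ takes the strictly larger value $1-e^{-a}$.

**Remark 1.** Lemma 1, the first half of the proof of Theorem 1 and the lower bound in Theorem 3 use G only through the density of $\mathcal H$ in $\mathcal C(S)$. They therefore apply to complete data with a squared-exponential covariance on a Euclidean domain. There $\mathcal H$ consists of analytic functions, so $\mathcal K_S=\{0\}$. It follows that $N_n(\tau)=n^{1-o_P(1)}$ for every fixed $\tau$.

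### 4.3 *The median under partial observation*

Cavazzutti et al. [2027] note that the number of observed cells can affect the variability of the depth, and they use the weight $\phi$ to reduce this effect. We show that, for every admissible $\phi$, the effect decides the median when small fragments occur with power-law probabilities. In this subsection M1 and M2 are replaced by the following condition.

**M3 (small fragments):** For some $\gamma>\nu$ and all $0<r\le1$,
$$\Pr(\operatorname{diam}O\le r)\ge cr^\gamma\qquad\text{and}\qquad\Pr(\lambda(O)\le r^d)\le Cr^\gamma.$$

For example, let $O=S$ with probability $0.99$, and otherwise let $O$ be a closed ball of $S$ with uniform centre and radius uniform on $(0,1)$. For $\nu<1$, M3 holds with $\gamma=1$.

For a Borel set $o$ of positive volume, put
$$R(x,o)^2=\frac1{\lambda(o)}\int_o\min(x^2,1)\,\mathrm d\lambda.$$
We need small-ball bounds that do not depend on the shape of $o$.

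**Lemma 4.** *Let $\nu<1$.*

1. *For all $s\in S$ and $0<r\le1$, $\ \Pr(\sup_{B(s,3r)}|X|\le Cr^\nu)\ge cr^\nu$.*
2. *There is $\varepsilon_0>0$ such that, for all $o$ and $0<\varepsilon\le\varepsilon_0$,*
$$\Pr(R(X,o)\le\varepsilon)\le C\varepsilon\exp\big(-c\lambda(o)\varepsilon^{-d/\nu}\big).$$

**Proof:** Regress the field on $X(s)$. The regression coefficients are bounded. The residual field $Y$ is independent of $X(s)$, vanishes at $s$, and satisfies $\mathrm E(Y(t)-Y(t'))^2\le C|t-t'|^{2\nu}$. Dudley's entropy bound gives $\mathrm E\sup_{B(s,3r)}|Y|\le Cr^\nu$. Part 1 follows from Markov's inequality and $\Pr(|X(s)|\le r^\nu)\ge cr^\nu$.

For part 2, cover $S$ by finitely many bi-Lipschitz charts, and let $o'$ be the largest intersection of $o$ with one of them. In coordinates, its Lebesgue measure satisfies $|o'|\ge c\lambda(o)$. If $R(X,o)\le\varepsilon$ and $\varepsilon_0$ is small, Markov's inequality shows that $|X|\le\varepsilon':=C\varepsilon$ on at least three quarters of $o'$.

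Consider $p\ge1$ points of $o'$ that lie on a cubic lattice of spacing $r\le1$. Successive conditioning and (4) bound the probability that $|X|\le\varepsilon'$ at all of them by $C\varepsilon'(C_1\varepsilon'/r^\nu)^{p-1}$. Choose $r^\nu=16C_1\varepsilon'$. For any $N\ge1$ such lattice points, the probability that $|X|\le\varepsilon'$ at half of them or more is then at most
$$2^N\,C\varepsilon'\,16^{1-N/2}\le C\varepsilon\,2^{-N}. \tag{10}$$

Now take the lattice through a uniform random point of $o'$, independent of $X$. Let $N$ be the number of its points in $o'$, and let $Z$ be the fraction of these at which $|X|\le\varepsilon'$. The offset of the lattice has density $N/|o'|$ on $[0,r)^d$. Hence, with $N_0=|o'|/(4r^d)$, we have $\Pr(N<N_0)\le1/4$.

Also, $\mathrm E[Z\mid X]$ is the fraction of $o'$ on which $|X|\le\varepsilon'$. On the event $\{R(X,o)\le\varepsilon\}$ this is at least $3/4$, so $\Pr(Z\ge1/2\mid X)\ge1/2$. Combining these facts with (10),
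$$\tfrac14\Pr(R(X,o)\le\varepsilon)\le\Pr(Z\ge1/2,\ N\ge N_0)\le C\varepsilon\,2^{-N_0}.$$
Since $N_0\ge c\lambda(o)\varepsilon^{-d/\nu}$, part 2 follows. □

**Theorem 4 (The median).** *Assume M3 and $\nu<1$, and use the simplicial depth. Suppose that $\delta_n\le n^{-1/(2\nu)}$ and that $K_n$ grows at most polynomially. Then both*
$$n^{d/(\gamma+\nu)}\,\lambda(O_{i^*})$$
*and its reciprocal are bounded in probability.*

**Proof:** Put $r_n=n^{-1/(\gamma+\nu)}$. Since $\gamma>\nu$, we have $\delta_n\le r_n$, and $r_n^\nu$ exceeds $n^{-1/2}$ by a positive power of $n$. The error in part 1 of Lemma 1 is therefore $o_P(r_n^\nu)$.

For each $\nu'<\nu$, the field is $\nu'$-Hölder by Kolmogorov's criterion, and its Hölder seminorm has Gaussian tails by Fernique's theorem. Taking $\nu'$ close to $\nu$ gives
$$\max_i\sup_{O_{i,\mathcal V}}|X_{i,\mathcal V}-X_i|=O_P\big(\delta_n^{\nu'}\sqrt{\log n}\big)=o_P(r_n^\nu).$$
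As $1-\psi(p)=(2p-1)^2$, the triangle inequality gives, uniformly in $i$,
$$\sqrt{1-T_{n,i}}=\|2\Phi(X_i/\sigma)-1\|_{L^2(m_{n,O_i})}+o_P(r_n^\nu).$$
With high probability, the norm on the right is within constant factors of $R_i:=R(X_i,O_{i,\mathcal V})$ for all $i$. Thus
$$R_{i^*}\le C\min_iR_i+o_P(r_n^\nu). \tag{11}$$

The $R_i$ are i.i.d. By M3 and part 1 of Lemma 4, $\Pr(R_1\le Cr^\nu)\ge cr^{\gamma+\nu}$ for $\delta_n\le r\le1$. Taking $r$ to be a large multiple of $r_n$ shows that $\min_iR_i=O_P(r_n^\nu)$. By (11), $R_{i^*}=O_P(r_n^\nu)$.

Fix $D>0$ and an integer $j\ge1$, and count the units for which
$$R_i\le Dr_n^\nu\qquad\text{and}\qquad\lambda(O_i)\notin\big[(2^{-j}r_n)^d,\ (2^jr_n)^d\big].$$
Given $O_i$, part 2 of Lemma 4 and $O_i\subset O_{i,\mathcal V}$ bound the probability of the first event by $C_Dr_n^\nu\exp(-c_D\lambda(O_i)/r_n^d)$. Split the large values of $\lambda(O_i)$ into dyadic ranges, and use M3 together with $nr_n^{\gamma+\nu}=1$. The expected count is at most
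$$C_D\Big(2^{-j\gamma}+\sum_{l\ge j}2^{(l+1)\gamma}\exp(-c_D2^{ld})\Big).$$
This tends to zero as $j\to\infty$, uniformly in large $n$. Choosing first $D$ and then $j$ completes the proof. □

## 5 The boxplot on the sphere

Formula (7) is a shape optimization problem over arbitrary closed sets. We solve it for a standard model of global spatial data. Let $S$ be the unit sphere in $\mathbb R^3$, and let $\mathcal L=a^2-\Delta$ with $a>0$. The Whittle field is the solution of $\mathcal LX=$ white noise [Lindgren et al., 2011]. It has $\|h\|_{\mathcal H}=\|\mathcal Lh\|_{L^2}$, so G holds with $\nu=1$. In this section, integrals and $|\cdot|$ refer to ordinary surface area.

**Theorem 5 (Caps are extremal).** *Let $X$ be the Whittle field on the sphere, observed completely. Let $B$ be the open cap centred at $s$ with area $4\pi(1-\theta)$. Let $g$ and $k$ be the Green functions of $\mathcal L$ on $S$ with poles at $s$ and at its antipode. Then*
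$$\rho(s)^2=\operatorname{Var}\big(X(s)\mid X|_{S\setminus B}\big)=\int_Bg^2-\frac{\big(\int_Bgk\big)^2}{\int_Bk^2}.$$

Since $\sigma^2=\int_Sg^2$, this expresses the box, the exponent $\kappa$ and the critical factor $\tau^*$ through $\theta$ and integrals of radial functions.

**Proof:** Let $u_B=g-c_0k$, where $c_0$ is chosen so that $\int_Bu_Bk=0$. The right-hand side of the theorem is $\rho_B^2$, where
$$\rho_B=\|u_B\|_{L^2(B)}=\min_{c\in\mathbb R}\|g-ck\|_{L^2(B)}.$$
The last expression shows that $\rho_B$ increases with the cap.

*Step 1: the lower bound.* Let $h=\mathcal L^{-1}(u_B1_B)$. For $t\notin\overline B$, the Green function with pole at $t$ solves $\mathcal Lu=0$ in $B$. Its average over rotations about $s$ is a smooth radial solution, and hence a multiple of $k$. As $u_B$ is radial and orthogonal to $k$, we get $h(t)=0$. Also $\|h\|_{\mathcal H}=\rho_B$ and $h(s)=\int_Bgu_B=\rho_B^2$. By (3) and (7),
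$$\rho_B^2\le\operatorname{Var}(X(s)\mid X|_{S\setminus B})\le\rho(s)^2.$$

*Step 2: reduction to a boundary value problem.* By Lemma 2, it suffices to prove $h(s)\le\rho_B\|h\|_{\mathcal H}$ when the support of $h$ contains $s$ and has area less than $|B|$. Enclose this support in a smoothly bounded open set of area less than $|B|$, and let $\Omega$ be the component that contains $s$. Replacing $h$ by $h1_\Omega$ does not increase its norm. By the monotonicity of $\rho_B$, we may shrink the cap so that $|B|=|\Omega|=:v$.

For a constant $z\ge0$, let $u$ solve
$$\mathcal Lu=\delta_s\ \text{ in }\Omega,\qquad u=-z\ \text{ on }\partial\Omega.$$
The maximum principle gives $u>-z$ in $\Omega$. The integral $\int_\Omega u$ is a strictly decreasing affine function of $z$. If it exceeds $\int_Bu_B$ at $z=0$, choose $z>0$ to make the two integrals equal. Otherwise take $z=0$.

Since $h$ has compact support in $\Omega$, we have $h(s)=\int_\Omega u\,\mathcal Lh$. It therefore remains to prove $\|u\|_{L^2(\Omega)}\le\rho_B$.

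*Step 3: comparison of integrated rearrangements.* The function $u$ is analytic and nonconstant on $\Omega\setminus\{s\}$, so its level sets have area zero. Its decreasing rearrangement $u^*$ is continuous on $(0,v]$, with $u^*(v)=-z$. Let $B_x$ be the cap centred at $s$ with area $x$, and put
$$W(x)=\int_0^xu^*,\qquad W_B(x)=\int_{B_x}u_B,\qquad\mu(t)=|\{u>t\}|.$$
The spherical isoperimetric inequality states that a set of area $x$ has perimeter at least $I(x)=\sqrt{x(4\pi-x)}$, with equality for caps.

For almost every $t>-z$, the divergence theorem gives
$$\int_{\{u=t\}}|\nabla u|=1-a^2W(\mu(t)).$$
In particular, $1-a^2W\ge0$. The isoperimetric inequality, the Cauchy–Schwarz inequality and the coarea formula then give
$$I(\mu(t))^2\le-\mu'(t)\,\big\{1-a^2W(\mu(t))\big\}.$$
Dividing by $I(\mu(t))^2$ and integrating in $t$, we obtain, for $0<x_1<x_2<v$,
$$W'(x_1)-W'(x_2)\le\int_{x_1}^{x_2}\frac{1-a^2W(x)}{I(x)^2}\,\mathrm dx. \tag{12}$$

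The divergence theorem on $B_x$ shows that $W_B$ satisfies (12) with equality. Hence $Z=W-W_B$ satisfies
$$Z'(x_2)-Z'(x_1)\ge a^2\int_{x_1}^{x_2}\frac{Z(x)}{I(x)^2}\,\mathrm dx,\qquad Z(0)=0,\qquad Z(v)\le0.$$
At a positive interior maximum, $Z'$ would vanish and then be strictly positive immediately to the right, which is impossible. Therefore $Z\le0$.

*Step 4: comparison of norms.* Our choice of $z$ gives $u^*(v)Z(v)=0$. The singularities at $s$ are logarithmic, so $u^*(x)Z(x)\to0$ as $x\to0$. Integration by parts yields
$$\int_0^vu^*\,(u^*-W_B')\,\mathrm dx=\int_0^vZ\,\mathrm d(-u^*)\le0.$$
Now $\|u^*\|_{L^2(0,v)}=\|u\|_{L^2(\Omega)}$ and $\|W_B'\|_{L^2(0,v)}=\rho_B$. The Cauchy–Schwarz inequality gives $\|u\|_{L^2(\Omega)}\le\rho_B$, as required. □

## 6 The boxplot on a non-convex support

In their analysis of Lake Victoria, Cavazzutti et al. [2027] find more pronounced extremes in enclosed bays. We show that such a pattern can arise from the way the boxplot is constructed.

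For $0<\varepsilon<1/4$, let $S_\varepsilon$ be the union of the basin $[0,1]^2$, the strait $[1,2]\times[0,\varepsilon]$ and the bay $[2,9/4]\times[0,1/4]$. For $a>0$, let $X$ be the centred Gaussian field with the spatially homogeneous norm
$$\|h\|_{\mathcal H}^2=\int_{S_\varepsilon}\big(a^2h^2+|\nabla h|^2+|\nabla^2h|^2\big)\,\mathrm ds.$$
Condition G holds with $\nu=1$.

**Proposition 1.** *Assume complete observation and the simplicial depth.*

1. *There is an absolute constant $C$ such that $\rho(s)/\sigma(s)\le Ca$ for all $a$, all $\varepsilon$ and all $s$ in the basin.*
2. *For fixed $a$ and each $s$ in the bay, $\rho(s)/\sigma(s)\to1$ as $\varepsilon\to0$.*

**Proof:** Let $h\in\mathcal K_{S_\varepsilon}$. We have $\theta\ge5/12$, and the area outside the basin is at most $5/16$. Hence $h$ vanishes on at least one fifth of the basin. The Poincaré and Sobolev inequalities on the unit square give $|h|\le C$ there, so $\rho\le C$ on the basin. Testing with a constant function gives $\sigma\ge1/(2a)$. This proves part 1.

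Fix $s$ in the bay. Let $h_0$ maximize $h(s)$ over the unit ball of the same norm, integrated over the bay alone. Restriction to the bay does not increase the norm, so $\sigma(s)\le h_0(s)$.

Extend $h_0$ to a fixed function in $H^2(\mathbb R^2)$ that vanishes on the basin. Its norm on $S_\varepsilon$ tends to one as $\varepsilon\to0$. For small $\varepsilon$, the basin occupies more than $11/12\ge\theta$ of the support. Therefore $\rho(s)\ge(1-o(1))h_0(s)\ge(1-o(1))\sigma(s)$. Since $\rho\le\sigma$, part 2 follows. □

The standardized field has the same marginal law at every location. Yet, in standardized units, the limiting ratio of the box widths in the bay and in the basin can be as large as we wish. This does not show that the pattern in Lake Victoria is spurious. It shows that the width of the box cannot be read as a multiple of the pointwise spread.

## 7 Conclusion and future developments

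For Gaussian fields of Matérn type, under the missingness conditions M1 or M2, we have answered the question raised by Nagy et al. [2024]. The box of an integrated depth grows like $\sqrt{2\log n}$, and its profile is a worst-case kriging error. The same profile determines the number of false outliers and the critical fence factor. Under the conditions of Theorem 4, the median is a vanishingly small fragment, which supports requiring a minimum observed volume of any unit reported as the median.

The results have three limitations. They assume Gaussian fields measured without noise. Theorems 1–3 are first-order statements on a logarithmic scale, and we have no rate of convergence for them. Under M2 the limit is produced by rare masks, so it may be approached only in very large samples. Second-order terms, the behaviour at $\tau=\tau^*$, and the extremality of caps for smoothness other than $\nu=1$ remain open.

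## References

D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

M. Cavazzutti, A. Palummo, E. Arnone, Y. Sun, M. G. Genton, and L. M. Sangalli. Voronoi Depth for functional data over non-convex multidimensional supports. *Journal of Multivariate Analysis*, 217:105727, 2027.

A. Elías, R. Jiménez, A. M. Paganoni, and L. M. Sangalli. Integrated depths for partially observed functional data. *Journal of Computational and Graphical Statistics*, 32(2):341–352, 2023.

R. Fraiman and G. Muniz. Trimmed means for functional data. *TEST*, 10(2):419–440, 2001.

E. Fuselier and G. B. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM Journal on Numerical Analysis*, 50(3):1753–1776, 2012.

M. G. Genton, C. Johnson, K. Potter, G. Stenchikov, and Y. Sun. Surface boxplots. *Stat*, 3(1):1–11, 2014.

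V. Goodman. Characteristics of normal samples. *The Annals of Probability*, 16(3):1281–1290, 1988.

F. Lindgren, H. Rue, and J. Lindström. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *Journal of the Royal Statistical Society, Series B*, 73(4):423–498, 2011.

S. López-Pintado and J. Romo. On the concept of depth for functional data. *Journal of the American Statistical Association*, 104(486):718–734, 2009.

D. Monrad and H. Rootzén. Small values of Gaussian processes and functional laws of the iterated logarithm. *Probability Theory and Related Fields*, 101:173–192, 1995.

S. Nagy, T. Mrkvička, and A. Elías. Which depth to use to construct functional boxplots? arXiv:2409.18603, 2024.

N. N. Narisetty and V. N. Nair. Extremal depth for functional data and applications. *Journal of the American Statistical Association*, 111(516):1705–1714, 2016.

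*Quantile-calibrated adaptive fences for functional boxplots*. Preprint, arXiv:2612.20984, 2026.

Y. Sun and M. G. Genton. Functional boxplots. *Journal of Computational and Graphical Statistics*, 20(2):316–334, 2011.

Y. Sun and M. G. Genton. Adjusted functional boxplots for spatio-temporal data visualization and outlier detection. *Environmetrics*, 23(1):54–64, 2012.

G. Talenti. Elliptic equations and rearrangements. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze (4)*, 3(4):697–718, 1976.

A. W. van der Vaart and J. H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections*, 3:200–222, 2008.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
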